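# A Short Proof of the ν-Property of Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Schölkopf, Smola, Williamson and Bartlett on ν-Support Vector regression. The theorem says that ν lies between the fraction of errors and the fraction of Support Vectors, and that both fractions converge to ν almost surely. In place of covering numbers and uniform convergence, we use one inequality describing what happens when a few targets are set to zero.

The proof covers every measurable kernel and every continuous conditional distribution of the targets. It needs no boundedness, moment or density assumption.

## 1 Introduction

Support Vector (SV) regression (Vapnik, 1995) fits a function

$$f(\mathbf x)=(\mathbf w\cdot\Phi(\mathbf x))+b$$

to data $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)\in\mathcal X\times\mathbf R$. Here, $\Phi$ maps $\mathcal X$ into a Hilbert space, and all we ask is that the kernel $k(\mathbf x,\mathbf x')=(\Phi(\mathbf x)\cdot\Phi(\mathbf x'))$ be measurable. A residual $r$ costs $|r|_\varepsilon=\max\{0,|r|-\varepsilon\}$, so that points in a tube of radius $\varepsilon$ around $f$ cost nothing.

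The **ν-SVR** algorithm of Schölkopf et al. (1998, 2000) optimizes the radius as well, charging a price $\nu$ for it. The main theorem about it (Schölkopf et al., 1998, Proposition 1) says that $\nu$ is asymptotically both the fraction of points outside the tube and the fraction of SVs. The difficulty is to show that few points lie exactly *on* the edge of the tube, although the tube was fitted to those very points.

The original proof deals with this dependence by treating all possible estimates at once. It imports a covering number bound for the class of SV estimates and a uniform convergence theorem. To apply these, one needs a priori bounds on the class. To obtain almost sure convergence, one also needs summable tail estimates. In a finite-dimensional feature space, a general position argument can be used instead (cf. Gibbs et al., 2025, Lemma A.3), but this excludes the Gaussian kernel. For the related problem with fixed $\varepsilon$ and no offset $b$, Steinwart and Christmann (2008) give asymptotically tight bounds on the number of SVs.

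Closest to our approach is the work of Gibbs et al. (2023, section 3.1) on points interpolated by kernel quantile regression. They combine the stability of regularized estimates (Bousquet and Elisseeff, 2002) with the observation that a target is unlikely to fall into a short prescribed interval. We take this idea from them. Their bound holds in expectation, assumes a bounded conditional density and moment conditions, and handles the unpenalized parameters by discretizing them.

What we add is a way to dispense with the discretization and these assumptions. We change *targets* rather than remove examples. The vector $\mathbf w$ is stable under this operation, whatever happens to the unpenalized parameters $b$ and $\varepsilon$. We then compare points on the *same* edge, so that $b$ and $\varepsilon$ cancel. Doing this for about $\log\ell$ targets at a time gives almost sure convergence by a union bound.

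Section 2 states the theorem and reduces it to counting the points on the edge. They are counted in section 3. Section 4 explains why the asymptotic statement is specific to regression, and we close with a discussion.

## 2 ν-SV Regression

Write $\mathbf z_i=\Phi(\mathbf x_i)$ and $r_i=y_i-(\mathbf w\cdot\mathbf z_i)-b$. The superscript $^{(*)}$ refers to both the starred and the unstarred variables. Given $C>0$ and $\nu\ge0$, the ν-SVR problem is

$$\begin{aligned}
\text{minimize}\quad&\tfrac12\|\mathbf w\|^2+C\nu\varepsilon+\frac C\ell\sum_{i=1}^\ell(\xi_i+\xi_i^*)\\
\text{subject to}\quad&-r_i\le\varepsilon+\xi_i,\qquad r_i\le\varepsilon+\xi_i^*,\qquad \xi_i^{(*)}\ge0,\qquad\varepsilon\ge0.
\end{aligned}\tag{1}$$

Eliminating the slack variables, this amounts to minimizing

$$\tau(\mathbf w,b,\varepsilon)=\tfrac12\|\mathbf w\|^2+C\nu\varepsilon+\frac C\ell\sum_{i=1}^\ell|r_i|_\varepsilon\qquad(\varepsilon\ge0).\tag{2}$$

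A minimizer always exists.[^1] Attach multipliers $\alpha_i,\alpha_i^*,\eta_i^{(*)},\beta\ge0$ to the constraints of (1), in the order listed. As (1) is a convex quadratic program, every pair of primal and dual solutions satisfies the Karush-Kuhn-Tucker (KKT) conditions. Of these, we need

$$\sum_i(\alpha_i+\alpha_i^*)+\beta=C\nu,\qquad \alpha_i^{(*)}+\eta_i^{(*)}=C/\ell,\tag{3}$$

$$\alpha_i(\varepsilon+\xi_i+r_i)=\alpha_i^*(\varepsilon+\xi_i^*-r_i)=\eta_i^{(*)}\xi_i^{(*)}=\beta\varepsilon=0.\tag{4}$$

Point $i$ is an **error** if $|r_i|>\varepsilon$, lies **on the edge** if $|r_i|=\varepsilon$, and is an **SV** if $\alpha_i+\alpha_i^*>0$. We denote the numbers of such points by $N_{\rm err}$, $N_{\rm edge}$ and $N_{\rm SV}$. A distribution on $\mathbf R$ is called **continuous** if it has no atoms.

**Proposition 1 (Schölkopf et al., 1998)** *For solutions of ν-SVR with $\varepsilon>0$:*

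*(i) $N_{\rm err}/\ell\le\nu$.*

*(ii) $N_{\rm SV}/\ell\ge\nu$.*

*(iii) Let the data be the first $\ell$ terms of an iid sequence from $P(\mathbf x,y)=P(\mathbf x)P(y|\mathbf x)$, where $P(y|\mathbf x)$ is continuous. Then, with probability 1, both $N_{\rm err}/\ell$ and $N_{\rm SV}/\ell$ tend to $\nu$ as $\ell\to\infty$, however the solutions are chosen.*

For (i), (ii) and the reduction in (iii), we follow the original argument.

**Proof**

**Ad (i):** An error has a positive slack variable. By (4) and (3), the corresponding $\alpha_i^{(*)}$ equals $C/\ell$. Hence $N_{\rm err}\,C/\ell\le\sum_i(\alpha_i+\alpha_i^*)\le C\nu$.

**Ad (ii):** By (4), $\alpha_i>0$ forces $r_i\le-\varepsilon$, and $\alpha_i^*>0$ forces $r_i\ge\varepsilon$. Since $\varepsilon>0$, these exclude each other, so $\alpha_i+\alpha_i^*\le C/\ell$. Moreover, $\beta=0$. Hence $C\nu=\sum_i(\alpha_i+\alpha_i^*)\le N_{\rm SV}\,C/\ell$.

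**Ad (iii):** We have just seen that every SV has $|r_i|\ge\varepsilon$. Therefore

$$N_{\rm err}\le\nu\ell\le N_{\rm SV}\le N_{\rm err}+N_{\rm edge},$$

and both fractions are within $N_{\rm edge}/\ell$ of $\nu$. In the next section, we show that this quantity tends to zero almost surely (Proposition 4). ∎

## 3 Points on the Edge of the Tube

We begin with the usual strong convexity argument for stability (cf. Bousquet and Elisseeff, 2002), applied to a change of targets.

**Lemma 2 (Changing the targets)** *Let $\theta=(\mathbf w,b,\varepsilon)$ and $\theta'=(\mathbf w',b',\varepsilon')$ be solutions for the same inputs, with targets $y_i$ and $y_i'$ respectively. Then*

$$\|\mathbf w-\mathbf w'\|^2\le\frac{4C}\ell\sum_i|y_i-y_i'|.\tag{5}$$

*In particular, the data determine $\mathbf w$ uniquely.*

**Proof** Let $\tau$ and $\tau'$ be the two objective functions (2). Each is $\frac12\|\mathbf w\|^2$ plus a convex function, so

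$$\tau(\theta)\le\tau\Big(\frac{\theta+\theta'}2\Big)\le\frac{\tau(\theta)+\tau(\theta')}2-\frac18\|\mathbf w-\mathbf w'\|^2 .$$

Thus $\frac14\|\mathbf w-\mathbf w'\|^2\le\tau(\theta')-\tau(\theta)$, and likewise $\frac14\|\mathbf w-\mathbf w'\|^2\le\tau'(\theta)-\tau'(\theta')$. Add the two inequalities. Since $|\cdot|_\varepsilon$ is 1-Lipschitz, we have $|\tau-\tau'|\le\frac C\ell\sum_i|y_i-y_i'|$ everywhere, and (5) follows. ∎

From now on, the data are random, as in Proposition 1(iii).[^2] Put

$$Q(\mathbf x,h)=\sup_{t\in\mathbf R}P\big(|y-t|\le h\,\big|\,\mathbf x\big),\qquad q(h)=\int Q(\mathbf x,h)\,dP(\mathbf x).$$

A continuous distribution function is uniformly continuous, so $Q(\mathbf x,h)\to0$ as $h\to0$. By bounded convergence,

$$q(h)\to0\quad\text{as }h\to0.\tag{6}$$

Given $T>0$, call an index $i$ **tame** if $|y_i|\le T$ and $\|\mathbf z_i\|\le T$. Call a set of indices **tied** if all its members are tame and have the same value of $y_i-(\mathbf w\cdot\mathbf z_i)$. Subsets of tied sets are tied. Whatever $b$ and $\varepsilon$ are, the tame points with $r_i=\varepsilon$ form a tied set, and so do those with $r_i=-\varepsilon$.

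**Lemma 3 (Ties are unlikely)** *Let $S\subseteq\{1,\dots,\ell\}$ be a fixed set with $1\le|S|\le n$, and let $h=4T\sqrt{CTn/\ell}$. Then*

$$\Pr\{S\text{ is tied}\}\le q(h)^{|S|-1}.$$

**Proof** Let $\mathbf w'$ be the weight vector obtained after replacing the targets $y_i$, $i\in S$, by $0$. Fix $j\in S$, and for $i\in S\setminus\{j\}$ put

$$t_i=y_j+\big(\mathbf w'\cdot(\mathbf z_i-\mathbf z_j)\big).$$

If $S$ is tied, then $y_i=y_j+(\mathbf w\cdot(\mathbf z_i-\mathbf z_j))$, and Lemma 2 gives $\|\mathbf w-\mathbf w'\|\le2\sqrt{CTn/\ell}$. Hence

$$|y_i-t_i|\le 2T\|\mathbf w-\mathbf w'\|\le h\qquad\text{for all }i\in S\setminus\{j\}.$$

Now condition on all inputs and on all targets with index outside $S\setminus\{j\}$. This fixes the numbers $t_i$, while the remaining targets are independent with distributions $P(y|\mathbf x_i)$. The conditional probability that each of them is within $h$ of its $t_i$ is therefore at most $\prod_{i\in S\setminus\{j\}}Q(\mathbf x_i,h)$. As the inputs are iid, this product has expectation $q(h)^{|S|-1}$. ∎

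**Proposition 4** *With probability 1, $N_{\rm edge}/\ell\to0$, uniformly over all solutions of (1).*

**Proof** Fix $\delta>0$, and choose $T$ so large that an index fails to be tame with probability at most $\delta$. For $\ell\ge2$, put $n=\lceil\log_2\ell\rceil$, and cut $\{1,\dots,\ell\}$ into $\lceil\ell/n\rceil$ consecutive blocks of at most $n$ indices. Together, the blocks have at most $\ell\,2^n\le4^n$ subsets.

The number $h$ in Lemma 3 tends to zero as $\ell\to\infty$. By (6), $q(h)^\delta\le1/16$ for all large $\ell$, and then

$$\Pr\{\text{some block contains a tied set of size}\ge\delta n+1\}\le4^n\,q(h)^{\delta n}\le4^{-n}\le\ell^{-2}.$$

By the Borel-Cantelli lemma, almost surely this event occurs for only finitely many $\ell$. For all other $\ell$, each of the two edges carries fewer than $\delta n+1$ tame points from each block. Every solution then satisfies

$$N_{\rm edge}\le2\lceil\ell/n\rceil(\delta n+1)+\big|\{i\le\ell: i\text{ is not tame}\}\big|.$$

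Divided by $\ell$, the first term tends to $2\delta$. By the strong law of large numbers, the second almost surely tends to a limit of at most $\delta$. Taking $\delta=1,\frac12,\frac13,\dots$ proves the claim. ∎

This completes the proof of Proposition 1. The argument also yields two supplements.

(a) For $\nu<1$, the hypothesis $\varepsilon>0$ in (iii) almost surely holds for all large $\ell$. Indeed, the proof of (i) did not use it, so a solution with $\varepsilon=0$ has $N_{\rm edge}=\ell-N_{\rm err}\ge(1-\nu)\ell$. Proposition 4 eventually rules this out.

(b) The constant $C$ enters Proposition 4 only through the requirement $h\to0$. Hence (iii) remains true for any deterministic sequence $C=C_\ell=o(\ell/\log\ell)$.

## 4 ν-SV Classification

Schölkopf et al. (1998, Proposition 12) also state a counterpart of Proposition 1 for labels $y_i=\pm1$. Its two finite-sample bounds come from counting multipliers, as in section 2. Its asymptotic part assumes a non-constant analytic kernel, class distributions without atoms, and a positive margin parameter $\rho$. Our proof uses the continuity of the targets and does not apply to this part. In fact, these assumptions are not sufficient.

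To see this, recall that ν-SV classification uses $\mathbf w=\sum_i\alpha_iy_i\mathbf z_i$, where $\boldsymbol\alpha$ minimizes $\|\mathbf w\|^2$ subject to

$$0\le\alpha_i\le1/\ell,\qquad\sum_i\alpha_iy_i=0,\qquad\sum_i\alpha_i\ge\nu.\tag{7}$$

The KKT conditions give $y_if(\mathbf x_i)\le\rho$ if $\alpha_i>0$, and $y_if(\mathbf x_i)\ge\rho$ if $\alpha_i=0$. The following example adapts the leave-one-out argument of Vapnik (1995). That label noise forces many SVs is well known (Steinwart, 2003).

**Example 5 (Random labels)** *Let $\mathbf x$ be uniform on $[0,1]$, let $y$ be an independent fair sign, and use a Gaussian kernel with $\nu=1/4$. Almost surely, $\rho>0$ for all large $\ell$. Yet the fraction of SVs does not converge almost surely to $\nu$.*

**Proof** The constraints (7) are feasible once each label occurs at least $\ell/8$ times, which almost surely holds for all large $\ell$. The Gaussian feature vectors of distinct inputs are linearly independent, so $\boldsymbol\alpha$ is then unique and $\mathbf w\ne0$. From $\|\mathbf w\|^2=\sum_j\alpha_jy_jf(\mathbf x_j)\le\rho\sum_j\alpha_j$, we get $\rho>0$.

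Fix $i$, and condition on everything except $y_i$. With probability $1-o(1)$, each sign occurs at least $\ell/8$ times among the other labels. Suppose that, in this case, $\alpha_i=0$ for both values of $y_i$. Each of the two minimizers is then feasible for the other problem, with unchanged objective value. By uniqueness they coincide, and so do the two weight vectors.

The KKT conditions for $y_i=+1$ give $y_j(\mathbf w\cdot(\mathbf z_j-\mathbf z_i))\le0$ for every SV $j$ with $y_j=+1$. Those for $y_i=-1$ give the same inequality for every SV with $y_j=-1$. Multiplying by $\alpha_j$ and summing yields $\|\mathbf w\|^2\le0$, a contradiction.

Thus point $i$ is an SV for at least one of its two possible labels, and the expected fraction of SVs is at least $1/2-o(1)$. By bounded convergence, this excludes almost sure convergence to $1/4$. ∎

## 5 Discussion

We have proved all three parts of the ν-property of SV regression. Beyond the KKT conditions, the proof needs one midpoint inequality, one conditioning step and one union bound, followed by the Borel-Cantelli lemma and the law of large numbers for coin tosses.

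No measure of capacity appears, and neither does a bound on $\|\mathbf w\|$, $b$ or $\varepsilon$. Only the *change* in $\mathbf w$ has to be small. This is why unbounded kernels, heavy-tailed targets and non-unique solutions need no separate treatment.

The argument concerns the training points only, and does not replace capacity bounds in the study of the test error. For classification, Example 5 shows that an asymptotic statement needs a further hypothesis. Under which hypothesis it admits an equally direct proof is a question we leave open.

[^1]: Projecting $\mathbf w$ onto the span of the $\mathbf z_i$ preserves the residuals and shortens $\mathbf w$ unless it already lies there. The problem is therefore finite-dimensional. For $\nu>0$, the function $\tau$ is continuous and has bounded sublevel sets. For $\nu=0$, it vanishes at $\mathbf w=0$, $b=0$, $\varepsilon=\max_i|y_i|$.

[^2]: The events used below are measurable. The supremum defining $Q$ can be restricted to rational $t$. The numbers $(\mathbf w\cdot\mathbf z_i)$ are continuous functions of the targets and the Gram matrix $K$. To check this, identify the $\mathbf z_i$ isometrically with the columns of $K^{1/2}$. If these are changed as well, the proof of Lemma 2 gives (5) with the additional term $\frac{2C}{\ell}(\|\mathbf w\|+\|\mathbf w'\|)\sum_i\|\mathbf z_i-\mathbf z_i'\|$, and $\|\mathbf w\|^2\le2\tau(0,0,0)$ is locally bounded.

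## References

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.

I. Gibbs, J. J. Cherian, and E. J. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. NeuroCOLT2 Technical Report NC2-TR-1998-031, 1998.

B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. *Neural Computation*, 12:1207–1245, 2000.

I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. In *Advances in Neural Information Processing Systems 16*, 2003.

I. Steinwart and A. Christmann. Sparsity of SVMs that use the ε-insensitive loss. In *Advances in Neural Information Processing Systems 21*, 2008.

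V. Vapnik. *The Nature of Statistical Learning Theory*. Springer Verlag, New York, 1995.
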